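\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\K}{\mathcal K}
\newcommand{\Pd}{\mathcal P}
\newcommand{\Ball}{\mathbb B_2}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Reg}{\mathfrak R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\base}{\textnormal{\textsc{Dec-BFTRL}}}
\newcommand{\alg}{\textnormal{\textsc{Dec-Probe}}}

\title{Asphericity Sets the Price of Approximation in Decentralized Online
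DR-Submodular Maximization with Feasible Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which approximation ratios admit dimension-free square-root regret in
decentralized online maximization of nonnegative DR-submodular payoffs, when
gradients can be queried only inside a convex action set of asphericity
$\kappa$. On general convex sets, \base{} attains $1/2$ for monotone payoffs
and $(1-\nu)/4$ for non-monotone payoffs, where $\nu$ bounds the sup norm of a
known feasible point. For monotone payoffs, we attain every ratio
$1-\varepsilon$ with one query and one message per round, at the price of a
factor $\exp(O(\kappa^2/\varepsilon^2))$ in the regret. We prove a matching
lower bound $\exp(\Omega(\kappa^2/\varepsilon^2))$ for $\varepsilon\le1/4$ and
$\kappa$ above an absolute constant. If the factor must be polynomial in
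$\kappa$, the best ratio is $1/2+\widetilde\Theta(\kappa^{-2/3})$. For
non-monotone payoffs, every ratio below $\max\{1-\nu,\sqrt2/(\sqrt2+\kappa)\}$
admits dimension-free square-root regret. This threshold is exact whenever
$\kappa\ge\sqrt2$ and $\nu\ge\sqrt2/(\sqrt2+\kappa)$.
\end{abstract}

\section{Introduction}

Agents that allocate resources over a network often know their constraints only
through a test that reports a violated inequality. Guarantees under such
separation access depend on the \emph{asphericity} $\kappa$ of the action set,
the ratio of the radii of an outer and an inner ball. Lu, Pedramfar and
Aggarwal~\cite{source} recently gave a guarantee of this kind for payoffs with
diminishing returns (DR). Their algorithm, \base{}, has approximate regret of
order $\kappa\sqrt T$, with no explicit dependence on the dimension. Its
approximation ratios, however, are those known for arbitrary convex sets, and
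they make no use of $\kappa$. We determine how far these ratios can be raised
while the regret stays dimension-free.

\paragraph{Problem Setting and Metric.}
A connected network of $N$ agents shares a convex set $\K\subseteq[0,1]^d$. The
set lies between two known concentric balls of radii $r$ and $R=\kappa r$. An
oblivious adversary chooses nonnegative DR-submodular payoffs $f_{t,j}$. In
round $t$, agent $a$ plays $x_{a,t}\in\K$, obtains one stochastic gradient of
$f_{t,a}$ at a point of $\K$, and sends one vector of $\mathbb R^d$ to its
neighbors. Gradient responses have norm at most $L$. With
$\mathsf F_t=\frac1N\sum_jf_{t,j}$, the $\alpha$-regret of agent $a$ is
\[
 \Reg_\alpha^a(T)=\alpha\max_{y\in\K}\sum_{t=1}^T\mathsf F_t(y)
 -\E\sum_{t=1}^T\mathsf F_t(x_{a,t}).
\]
We call a bound $\Reg^a_\alpha(T)\le A\cdot LR\,\Gamma\sqrt T$
\emph{dimension-free} if the factor $A$ does not depend on $d$, $T$ or the
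network. Here $\Gamma$ is the network factor of \base{}, defined in
Assumption~\ref{ass:network}.

Two of the four applications in~\cite{source} require $\mathbf0\in\K$. This
forces $\kappa\ge\sqrt d$, because every coordinate of the center is at least
$r$. We therefore study the other two, monotone and non-monotone payoffs on
general convex sets, where $\kappa$ can stay bounded as $d$ grows.

\begin{table}[t]
\centering\small
\caption{Dimension-free bounds $A\cdot LR\,\Gamma\sqrt T$ for nonnegative
DR-submodular payoffs on general convex sets, with feasible queries and no
curvature assumption. Here $\gamma_\kappa=\sqrt2/(\sqrt2+\kappa)$ and
$\alpha^\star=\max\{1-\nu,\gamma_\kappa\}$.}
\label{tab:summary}
\medskip
\begin{tabular}{lllll}
\toprule
Payoffs & Reference & Ratio & Factor $A$ & Restriction\\
\midrule
Monotone & \base{} \cite{source} & $1/2$ & $O(\kappa)$ & \\
 & Corollary~\ref{cor:price} & $1/2+\kappa^{-2/3}/4$ & $(2\kappa)^{O(1)}$ & \\
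 & Theorem~\ref{thm:mono}(a) & $1-\varepsilon$ & $\exp(O(\kappa^2/\varepsilon^2))$ & \\
 & Corollary~\ref{cor:price} (lower bound) & $1-\varepsilon$
   & $\exp(\Omega(\kappa^2/\varepsilon^2))$ & $\varepsilon\le1/4$, $\kappa$ large\\
\midrule
Non-monotone & \base{} \cite{source} & $(1-\nu)/4$ & $O(\kappa)$ & \\
 & Theorem~\ref{thm:nonmono}(a) & $\alpha^\star-\varepsilon$
   & $\exp((2\kappa/\varepsilon)^{O(1)})$ & \\
 & Theorem~\ref{thm:nonmono}(b) (lower bound) & $\alpha^\star+\varepsilon$
   & none exists & $\kappa\ge\sqrt2$, $\nu\ge\gamma_\kappa$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related Work.}
Gradient ascent attains the ratio $1/2$ for monotone payoffs~\cite{hassani}.
Pedramfar, Quinn and Aggarwal~\cite{pqa} conjectured that this is optimal when
queries must be feasible. A recent preprint~\cite{origin} proves the
conjecture, together with its version for bounded curvature: any fixed
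improvement takes exponentially many queries in the worst case over convex
sets. That is the closest earlier lower bound, and we do not claim the barrier
at $1/2$ itself as new. For non-monotone payoffs, Mualem and
Feldman~\cite{mualem} show that $(1-\nu)/4$ is optimal for subexponential-time
algorithms. Neither statement restricts the asphericity.

Wan et al.~\cite{wan} improve the dependence of approximate regret on the
network and keep the known ratios. Mhammedi~\cite{mhammedi} studies how
$\kappa$ enters the regret for convex losses. On down-closed sets the ratio
$1/e$ has since been surpassed~\cite{geometry,du,threshold}, and Aggarwal and
Lu~\cite{geometry} make the ratio depend on how far the set extends along the
diagonal. Those sets contain the origin, so $\kappa\ge\sqrt d$ there. To our
knowledge, the following question has not been addressed:
\begin{center}
\emph{On action sets of asphericity $\kappa$, which ratios admit dimension-free
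square-root regret,\\ and how large must the factor in front be?}
\end{center}

\paragraph{Contributions.}
For monotone payoffs, we show that every ratio $\alpha<1$ is attainable. For
$\alpha>1/2$, the logarithm of the best factor is of order
\[
 \frac{\kappa^2(2\alpha-1)^3}{(1-\alpha)^2},
\]
up to a multiplicative $\log\frac{2}{2\alpha-1}$, provided that
$\kappa^2(2\alpha-1)^3$ exceeds a large multiple of $\log(2\kappa)$. The
exponential cost of passing $1/2$ is thus governed by $\kappa^2$, however large
the dimension is. For non-monotone payoffs and $\kappa\ge\sqrt2$,
$\nu\ge\gamma_\kappa$, we find the exact threshold $\alpha^\star$ above which
no factor suffices. When $\gamma_\kappa\le\nu\le1-\gamma_\kappa$, it is exactly
four times the ratio of \base{}. Table~\ref{tab:summary} summarizes the bounds.

\paragraph{Technical Novelties.}
\begin{enumerate}
\item \textbf{Guessing the comparator at a dimension-free cost.}
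We draw a random target $z$ and switch off the gradient in each coordinate that
has passed $z$. This gives an upper-linearization in the sense of~\cite{pa},
whose error is a weighted $\ell_1$ distance from $z$ to the comparator.
Nonnegativity and the inner ball bound the total weight. The probability of a
good guess then follows from a shift of measure, an idea taken from the
standard proof of the dual Sudakov inequality~\cite{lt}.

\item \textbf{A cheaper guess near one half.}
A gain of order $\eta$ over $1/2$ needs only a small overlap with the
comparator. A deterministic correction of the gradient handles all but
$O(\eta^2\kappa^2)$ coordinates, and it suffices to guess an $O(\eta)$ fraction
of the rest. This resembles partial enumeration~\cite{sviridenko}, but the
guesses are soft, so that choosing coordinates costs no factor of $d$.

\item \textbf{Hard instances that contain a large ball.}
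Our lower bounds follow the hidden-set method of~\cite{msv,vondrak}. They use a
bilinear bonus that vanishes identically near the center. Balancing its size
against the payoff that the inner ball guarantees gives the same powers of
$2\alpha-1$ and $1-\alpha$ as the algorithm.
\end{enumerate}

\section{Preliminaries}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and $\Ball$ for its unit ball.
Inequalities, absolute values, the maximum $\vee$, the minimum $\wedge$ and the
product $\odot$ act coordinatewise. We set $s_+=\max\{s,0\}$ and
$s_-=\min\{s,0\}$. The total payoff is $F=\sum_t\mathsf F_t$, and
$\OPT=\max_\K F$. The letters $c$, $C$ and the symbols $O$, $\Omega$, $\Theta$
refer to absolute constants.

\subsection{Definitions}

\paragraph{Payoffs.}
A \emph{payoff} is a continuously differentiable $f:[0,1]^d\to\mathbb R_{\ge0}$
that is DR-submodular, meaning that $x\le y$ implies
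$\nabla f(x)\ge\nabla f(y)$. It is \emph{monotone} if $\nabla f\ge0$. A payoff
is concave on every segment with comparable endpoints. Together with $f\ge0$,
this gives the standard inequalities~\cite{hassani,bian}
\begin{align}
 f(x\vee y)&\le f(x)+\ip{\nabla f(x)}{(y-x)_+},\label{eq:join}\\
 f(x\vee y)+f(x\wedge y)&\le2f(x)+\ip{\nabla f(x)}{y-x},\label{eq:meet}\\
 \ip{\nabla f(x)}{x}&\le f(x),\label{eq:self}\\
 f((1-s)x+sy)&\ge(1-s)f(x)\quad\text{for comparable $x,y$ and $s\in[0,1]$}.
 \label{eq:ray}
\end{align}

\begin{definition}[Price of a ratio]
The price $\mathsf C(\alpha,\kappa)$ is the infimum of all $A\ge0$ with the
following property. For $N=1$, all $d$, $L$, $T$, and every set satisfying
Assumption~\ref{ass:geometry} with $R/r=\kappa$, some algorithm guarantees
$\Reg_\alpha^1(T)\le A\,LR\sqrt T$ for all monotone payoffs under
Assumption~\ref{ass:feedback}.
\end{definition}

\subsection{Assumptions}
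These are the assumptions used for the applications in~\cite{source}.

\begin{assumption}[Geometry]\label{ass:geometry}
The set $\K\subseteq[0,1]^d$ is compact, convex and given by a separation
oracle. The agents know $o$, $r$ and $R$ with
$o+r\Ball\subseteq\K\subseteq o+R\Ball$, and $\kappa=R/r$. In particular,
$r\le o_i\le1-r$ for every $i$.
\end{assumption}

\begin{assumption}[Network]\label{ass:network}
The graph is undirected and connected. It supports a symmetric doubly
stochastic matrix $W$ with $\rho=\|W-\one\one^\top/N\|_2<1$. We set
$\Gamma=(1+\log N)/\sqrt{1-\rho}$.
\end{assumption}

\begin{assumption}[Feasible queries]\label{ass:feedback}
After playing in round $t$, agent $j$ queries one point $x\in\K$. The response
$V$ satisfies $\|V\|\le L$ and has mean $\nabla f_{t,j}(x)$ conditional on the
past and on $x$. Hence every $f_{t,j}$ is $L$-Lipschitz on $\K$.
\end{assumption}

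We use \base{} as a subroutine for linear payoffs.

\begin{proposition}[\cite{source}]\label{prop:engine}
Let $\Pd$ be a compact convex set given by a separation oracle and lying
between known concentric balls of radii $R'/\kappa'$ and $R'$. Run \base{} on
$\Pd$ for $H\ge1$ steps. In step $s$, agent $j$ outputs $w_{j,s}\in\Pd$ and
exchanges one dual vector, both determined by the earlier steps. It then
receives an arbitrary vector $q_{j,s}$ with $\|q_{j,s}\|\le G$. On every
realization, for all $y\in\Pd$ and all agents $a$,
\[
 \frac1N\sum_{s,j}\ip{q_{j,s}}{y-w_{j,s}}=O\big(\kappa'GR'\Gamma\sqrt H\big),
 \qquad
 \frac1N\sum_{s,j}\|w_{a,s}-w_{j,s}\|=O\big(\kappa'R'\Gamma\sqrt H\big).
\]
Each agent makes $O(\log(2\kappa'H))$ separation calls per step.
\end{proposition}

The first estimate is the linear surrogate bound in the proof of Theorem~1
of~\cite{source}, after the vectors are rescaled so that $GR'=1$. The second is
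Lemma~7 there (feasible-point disagreement), with the parameters of that
theorem.

\section{Decentralized Learning with Random Probes (Dec-Probe)}

The algorithm runs many copies of \base{}, each on a randomly modified gradient
field, and one further copy learns which of them to follow.
Section~\ref{sec:algorithm} describes it. Section~\ref{sec:guarantee} states
its guarantees and the lower bounds.

\subsection{Main Algorithm}\label{sec:algorithm}

A \emph{probe} $\omega=(\Pd,\phi,\psi)$ with inner radius $r'$ consists of a
compact convex set with $o+r'\Ball\subseteq\Pd\subseteq\K$ and Borel maps
$\phi,\psi:\Pd\to[0,1]^d$. Its field and its \emph{certified value} are
\begin{align*}
 g_\omega(f,x)&=\phi(x)\odot\nabla f(x)+\psi(x)\odot\nabla f(o),\\
 \val(\omega)&=\sup_{y\in\Pd}\ \frac1N\sum_{t,j}\ \inf_{x\in\Pd}
 \big\{f_{t,j}(x)+\ip{g_\omega(f_{t,j},x)}{y-x}\big\}.
\end{align*}
We use three distributions over probes. Below, $\xi$ has independent
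coordinates with the Laplace density $e^{-|s|}/2$, and all random choices are
independent.

\paragraph{Floor probes, for ratios near one.}
Fix $\theta\in(0,1/2)$. For each $i$, let $b_i=\theta o_i$ with probability
$\theta^2$ and $b_i=o_i/2$ otherwise. Set
\[
 z=o+\theta\,b\odot\xi,\qquad \Pd=\{x\in\K:x\ge b\},\qquad
 \phi_i(x)=\one\{x_i<z_i\},\qquad\psi=0.
\]
The inner radius is $r/2$.

\paragraph{Spike probes, for ratios near one half.}
Fix $\lambda\in(0,1/32]$. With probability $1/2$, take $\beta=\lambda$ and
$z=o/16$. Otherwise take $\beta=1$ and draw each $z_i$ as follows: it equals
$2^ko_i$ with probability $\lambda4^{-k}/32$ for $k=1,2,\dots$, and $0$ with
the remaining probability. Set
\[
 \Pd=\K,\qquad\phi_i(x)=\tfrac12,\qquad\psi_i(x)=\tfrac\beta2\one\{x_i<z_i\}.
\]

\paragraph{Cap probes, for non-monotone payoffs.}
Fix $\theta\in(0,1/2)$. Let $\K_\theta=o+(1-\theta)(\K-o)$,
$\sigma=\theta^6r/(32\kappa^2)$, $z=o+\sigma\xi$ and $\psi=0$. With probability
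$1/2$ each, take
\begin{align*}
 \Pd&=\{x\in\K_\theta:x\le(o\vee z)+\theta^2r\one\},&\phi_i(x)&=\one\{x_i<z_i\},
 \quad\text{or}\\
 \Pd&=\{x\in\K_\theta:x\ge(o\wedge z)-\theta^2r\one\},&\phi_i(x)&=\one\{x_i>z_i\}.
\end{align*}
The inner radius is $\theta^2r$.

\medskip
Each of these probes is described by two vectors of $\mathbb R^d$. A separation
call for its set needs at most one call for $\K$.

\begin{algorithm}[h]
\caption{\alg}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Horizon $T$, a distribution over probes, an integer $M\ge1$
\STATE Agent $1$ draws independent probes $\omega_m=(\Pd_m,\phi^m,\psi^m)$,
 $m\le M$, and floods them through the network in the first
 $2M+\lceil\Gamma^2\rceil$ rounds
\STATE Split the remaining rounds into as many full blocks of length $B=2M+1$ as
 possible, say $H$. Outside these blocks every agent plays $o$
\STATE Start a copy of \base{} on each $\Pd_m$, and a selector copy on
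 $\{p\in\mathbb R_{\ge0}^M:\sum_mp^m\le1\}$
\FOR{each block $s=1,\dots,H$ and every agent $j$ in parallel}
 \STATE Obtain $w^m_{j,s}$ from copy $m$ for every $m$, and $p_{j,s}$ from the
  selector
 \STATE In each round, play $w^m_{j,s}$ with probability $p^m_{j,s}$, and $o$
  with the remaining probability
 \STATE Draw $U$ uniformly from $[0,1]$. In uniformly random order, one per
  round, query the $B$ points $o$, $w^m_{j,s}$ and $o+U(w^m_{j,s}-o)$. Call the
  responses $V^0$, $V^m$ and $\widehat V^m$
 \STATE During the block, exchange the $M$ dual vectors of the copies and the
  $M$ coordinates of the selector's dual vector, one per round
 \STATE Give copy $m$ the vector
  $q^m_{j,s}=\phi^m(w^m_{j,s})\odot V^m+\psi^m(w^m_{j,s})\odot V^0$
 \STATE Give the selector the vector with entries
  $\widehat q^{\,m}_{j,s}=\ip{\widehat V^m}{w^m_{j,s}-o}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

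The random order of queries within a block is taken from~\cite{zhang}.

\subsection{Main Guarantees}\label{sec:guarantee}

The lower bounds hold for a more powerful learner. A \emph{$Q$-query algorithm}
may be randomized, knows $\K$, and has unlimited communication and computation.
It makes at most $Q$ queries in total, all in $\K$, and each returns the exact
value and gradient. Every algorithm in our protocol, when given exact
gradients, is an $NT$-query algorithm.

\begin{theorem}[Monotone payoffs]\label{thm:mono}
Let $\alpha\in(1/2,1)$ and $\kappa\ge1$, and set
\[
 \eta=2\alpha-1,\qquad\varepsilon=1-\alpha,\qquad
 \Lambda=\kappa^2\eta^3/\varepsilon^2.
\]
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{ass:geometry}--\ref{ass:feedback}, with
monotone payoffs, \alg{} with suitable parameters guarantees for every agent
$a$
\[
 \Reg^a_\alpha(T)\le(2\kappa)^C(2/\eta)^{C\Lambda}\,LR\,\Gamma\sqrt T.
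\]
Each agent makes $O(T\log(2\kappa T))$ separation calls.
\item[(b)] Suppose $\kappa^2\eta^3\ge10^6$. There are a set $\K$ satisfying
Assumption~\ref{ass:geometry}, a number $L>0$, and a finite family of monotone
payoffs with $\|\nabla f\|\le L$, with the following property. If
$Q+T\le\frac\eta{32}\exp(10^{-7}\Lambda)$, then for every $Q$-query algorithm
and every agent $a$, some member of the family, used as every $f_{t,j}$, forces
\[
 \Reg^a_\alpha(T)\ge\frac{\eta^{3/2}}{192}\,LRT.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Price of a ratio]\label{cor:price}
In the notation of Theorem~\ref{thm:mono}, if
$\kappa^2\eta^3\ge C\log(2\kappa)$, then
\[
 c\Lambda\le\log\mathsf C(\alpha,\kappa)\le C\Lambda\log(2/\eta).
\]
In particular,
$\mathsf C(1-\varepsilon,\kappa)=\exp(\Theta(\kappa^2/\varepsilon^2))$ for
$\varepsilon\le1/4$ and $\kappa$ above an absolute constant. Moreover, the
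ratio $1/2+\kappa^{-2/3}/4$ has price at most $(2\kappa)^{O(1)}$, whereas the
price is superpolynomial in $\kappa$ if $\kappa\to\infty$ and
$(\alpha-1/2)\kappa^{2/3}/(\log\kappa)^{1/3}\to\infty$.
\end{corollary}

Without monotonicity, the attainable ratios can stop short of one.

\begin{theorem}[Non-monotone payoffs]\label{thm:nonmono}
Let $\kappa\ge1$ and $\nu\in[0,1]$, and set
\[
 \gamma_\kappa=\frac{\sqrt2}{\sqrt2+\kappa},\qquad
 \alpha^\star=\max\{1-\nu,\gamma_\kappa\}.
\]
\begin{enumerate}
\item[(a)] Suppose Assumptions~\ref{ass:geometry}--\ref{ass:feedback} hold and
the agents know $\underline x\in\K$ with $\|\underline x\|_\infty\le\nu$. For
$0<\varepsilon<\alpha^\star$, \alg{} with suitable parameters guarantees for
every agent $a$
\[
 \Reg^a_{\alpha^\star-\varepsilon}(T)\le
 \exp\big((2\kappa/\varepsilon)^C\big)\,LR\,\Gamma\sqrt T.
\]
Each agent makes $O(T\log(2\kappa T/\varepsilon))$ separation calls.
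\item[(b)] Suppose $\kappa\ge\sqrt2$, $\nu\ge\gamma_\kappa$ and
$0<\varepsilon\le1-\alpha^\star$. In every even dimension $d$ there are a set
$\K$ satisfying Assumption~\ref{ass:geometry} with $\|o\|_\infty\le\nu$, a
number $L>0$, and a finite family of payoffs with $\|\nabla f\|\le L$, with the
following property. If $Q+T\le2^{-14}\varepsilon^3d/\kappa^2$, then for every
$Q$-query algorithm and every agent $a$, some member of the family, used as
every $f_{t,j}$, forces
\[
 \Reg^a_{\alpha^\star+\varepsilon}(T)\ge\frac{\varepsilon}{12\kappa}\,LRT.
\]
\end{enumerate}
\end{theorem}

Since $d$ is arbitrary, part (b) rules out every regret bound above
$\alpha^\star$ that is sublinear in $T$ and independent of $d$.

\section{Analysis}

We state the intermediate results here and prove them in the appendices.

\subsection{Selecting a Good Probe}

\begin{lemma}[Selection]\label{lem:selection}
Suppose the probes have inner radius $r'$, and let $\kappa'=R/r'$. Conditional
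on the probes, every agent $a$ satisfies
\[
 \E\sum_t\mathsf F_t(x_{a,t})\ge\max\Big\{F(o),\max_m\val(\omega_m)\Big\}
 -O\big(M^2\kappa'LR\,\Gamma\sqrt T\big),
\]
and makes $O(T\log(2\kappa'T))$ separation calls for $\K$.
\end{lemma}

\subsection{Success Probabilities}

The payoff sequence is fixed in the next three lemmas, and the probability is
over a single probe. None of the bounds involves $d$.

\begin{lemma}[Floor probes]\label{lem:floor}
For monotone payoffs, $\val(\omega)\ge(1-3\theta)\OPT$ with probability at
least $\frac14\exp(-22\kappa^2/\theta^2)$.
\end{lemma}

\begin{lemma}[Spike probes]\label{lem:spike}
For monotone payoffs,
$\max\{F(o),\val(\omega)\}\ge(\frac12+\frac\lambda{32})\OPT$ with probability
at least
$\frac{\lambda}{512\kappa^2}\exp(-6144\,\kappa^2\lambda^3\log(1/\lambda))$.
\end{lemma}

\begin{lemma}[Cap probes]\label{lem:cap}
Let $\gamma=\max\{1-\|o\|_\infty,\gamma_\kappa\}$. For arbitrary payoffs,
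$\val(\omega)\ge(\gamma-4\theta)\OPT$ with probability at least
$\frac18\exp(-2^{10}\kappa^6/\theta^{12})$.
\end{lemma}

\subsection{Hard Families}

Let $f_S$ be drawn uniformly from a finite family of payoffs, and let $f_\circ$
be a fixed payoff. A point is \emph{blind} for $S$ if $f_S$ and $f_\circ$ have
the same value and gradient there. For $0<\Delta\le1$, we call the family
\emph{$(\alpha,\Delta,p)$-hard} if each $x\in\K$ is blind with probability at
least $1-p$ and, for every $S$,
\[
 \alpha\max_\K f_S-\max_\K f_\circ\ge\Delta,\qquad(1-\alpha)\max_\K f_S\le3.
\]

\begin{lemma}[Indistinguishability]\label{lem:blind}
Suppose the family is $(\alpha,\Delta,p)$-hard and $(Q+T)p\le\Delta/8$. For
every $Q$-query algorithm and every agent $a$, some $f_S$, used as every
$f_{t,j}$, forces $\Reg^a_\alpha(T)\ge\Delta T/2$.
\end{lemma}

\begin{lemma}[Monotone family]\label{lem:hardmono}
Under the hypotheses of Theorem~\ref{thm:mono}(b), some set satisfying
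Assumption~\ref{ass:geometry} carries an
$(\alpha,\eta/4,\exp(-10^{-7}\Lambda))$-hard family of monotone payoffs, with a
gradient bound $L$ such that $LR\le24/\sqrt\eta$.
\end{lemma}

\begin{lemma}[Non-monotone family]\label{lem:hardnonmono}
Under the hypotheses of Theorem~\ref{thm:nonmono}(b), in every even dimension
$d$, some set satisfying Assumption~\ref{ass:geometry} with
$\|o\|_\infty\le\nu$ carries an
$(\alpha^\star+\varepsilon,\varepsilon/4,512\kappa^2/(\varepsilon^2d))$-hard
family, with a gradient bound $L$ such that $LR\le3\kappa/2$.
\end{lemma}

\subsection{Proof of the Main Theorems}

Suppose one probe satisfies $\max\{F(o),\val(\omega)\}\ge\alpha'\OPT$ with
probability at least $\pi$, where $0\le\alpha'\le1$. For $\zeta\in(0,1)$, take
$M=\lceil\pi^{-1}\log(1/\zeta)\rceil$. All $M$ probes then fail with
probability at most $\zeta$. Since $F(o)\ge0$, Lemma~\ref{lem:selection} gives
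\begin{equation}\label{eq:amplify}
 \Reg^a_{\alpha'-\zeta}(T)\le O\big(M^2\kappa'LR\,\Gamma\sqrt T\big).
\end{equation}
The same bound holds for every smaller ratio, because $\OPT\ge0$.

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
\textbf{Ratios away from one half.}
If $\eta>2^{-10}$, use floor probes with $\theta=\varepsilon/6$ and take
$\zeta=\varepsilon/2$. By Lemma~\ref{lem:floor}, \eqref{eq:amplify} holds for
the ratio $1-\varepsilon$, with $\kappa'=2\kappa$ and
$\log M=O(\kappa^2/\varepsilon^2)=O(\Lambda)$.

\textbf{Ratios near one half.}
If $\eta\le2^{-10}$, use spike probes with
$\lambda=\max\{32\eta,\kappa^{-2/3}/32\}\le1/32$ and take $\zeta=\lambda/64$.
By Lemma~\ref{lem:spike}, \eqref{eq:amplify} holds for the ratio
$1/2+\lambda/64\ge\alpha$, with $\kappa'=\kappa$. As
$1/\lambda\le32\kappa^{2/3}$,
\[
 \log M=O\big(\log(2\kappa)+\kappa^2\lambda^3\log(1/\lambda)\big).
\]
The last term is $O(\Lambda\log(2/\eta))$ if $\lambda=32\eta$, and
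$O(\log(2\kappa))$ otherwise. This proves (a).

\textbf{Lower bound.}
Lemmas~\ref{lem:blind} and~\ref{lem:hardmono} give regret at least
$\eta T/8\ge\eta^{3/2}LRT/192$, which is (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
For large $C$, the hypothesis gives $\kappa^2\eta^3\ge10^6$, $\eta\ge1/\kappa$
and $\Lambda\ge4C\log(2\kappa)$. The upper bound follows from
Theorem~\ref{thm:mono}(a). For the lower bound, let $c_0=10^{-7}$ and
$Q=T=\lfloor\eta e^{c_0\Lambda}/64\rfloor\ge e^{c_0\Lambda/2}$.
Theorem~\ref{thm:mono}(b) yields
$\mathsf C(\alpha,\kappa)\ge\eta^{3/2}\sqrt T/192\ge e^{c_0\Lambda/8}$. This
also proves the superpolynomial claim. Finally, $\alpha=1/2+\kappa^{-2/3}/4$
has $\Lambda\le2$ and $2/\eta=4\kappa^{2/3}$, so Theorem~\ref{thm:mono}(a)
bounds its price by a polynomial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonmono}]
Use cap probes with $\theta=\varepsilon/6$. If $\alpha^\star=\gamma_\kappa$,
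keep the given center. Otherwise first replace $(o,r,R)$ by
$((1-\theta)\underline x+\theta o,\ \theta r,\ 2R)$. By convexity,
Assumption~\ref{ass:geometry} still holds, with asphericity $2\kappa/\theta$,
and the new center has sup norm at most $\nu+\theta$. In both cases
Lemma~\ref{lem:cap} gives $\alpha'=\alpha^\star-5\theta$ with
$\log(1/\pi)\le(2\kappa/\varepsilon)^{O(1)}$, and $\kappa'\le2\kappa/\theta^3$.
Equation~\eqref{eq:amplify} with $\zeta=\theta$ proves (a).

For (b), Lemmas~\ref{lem:blind} and~\ref{lem:hardnonmono} give regret at least
$\varepsilon T/8\ge\varepsilon LRT/(12\kappa)$.
\end{proof}

\section{Conclusion, Limitations, and Future Works}

The two balls that make separation access useful also control which ratios can
be reached. For monotone payoffs, the ratio $1/2$ of \base{} can be raised by
about $\kappa^{-2/3}$ at a polynomial price, and to any constant below one at a
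price exponential in $\kappa^2$. For non-monotone payoffs and
$\gamma_\kappa\le\nu\le1-\gamma_\kappa$, its ratio can be multiplied by any
number below four, and by no number above four, with dimension-free regret.

The algorithm establishes attainability and is not meant to be practical: it
stores $M$ iterates, and we have not optimized constants or the network factor.
Our upper bounds use DR-submodularity, so they do not cover the larger
up-concave classes treated in~\cite{source}. Our lower bounds use the
restriction to feasible queries. Two gaps remain: the factor $\log(2/\eta)$ in
Corollary~\ref{cor:price}, and the non-monotone threshold when $\kappa<\sqrt2$
or $0<\nu<\gamma_\kappa$.

\appendix

\section{Standard Tools}\label{app:tools}

\paragraph{Thresholds.}
For real $x,y,z$,
\begin{equation}\label{eq:threshold}
 0\le(y-x)_+-\one\{x<z\}(y-x)\le|y-z|.
\end{equation}
Indeed, the middle expression is $(x-y)_+$ if $x<z$ and $(y-x)_+$ if $x\ge z$.

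\paragraph{Change of measure.}
For probability laws $\mathbb P,\mathbb Q$ and an event $E$, data processing
gives $\KL(\mathbb Q\|\mathbb P)\ge\mathbb Q(E)\log(1/\mathbb P(E))-\log2$.
Hence
\begin{equation}\label{eq:change}
 \mathbb Q(E)\ge\tfrac12\quad\Longrightarrow\quad
 \mathbb P(E)\ge\tfrac14\exp\big(-2\KL(\mathbb Q\|\mathbb P)\big).
\end{equation}
A Laplace variable $\xi_i$ has $\E|\xi_i|=1$. The divergence of the law of
$s+\xi_i$ from that of $\xi_i$ is
\begin{equation}\label{eq:laplace}
 e^{-|s|}+|s|-1\le\min\{|s|,s^2/2\}.
\end{equation}

\paragraph{Smoothing.}
Let $\varphi_0:\mathbb R^2\to\mathbb R$ be locally Lipschitz. Suppose each
partial derivative agrees almost everywhere with a function that is
nonincreasing in both arguments. The \emph{smoothing of $\varphi_0$ at scale
$s$} is its convolution $\varphi$ with an even smooth probability density
supported in $[-s,s]^2$. Its gradient is an average of translates of
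$\nabla\varphi_0$. Thus $\varphi$ is smooth and DR-submodular, and it inherits
bounds on the partial derivatives. If $\varphi_0$ is affine on $w+[-s,s]^2$,
then $\varphi$ has the same value and gradient as $\varphi_0$ at $w$.
Composing $\varphi$ with an affine map whose matrix is nonnegative preserves
DR-submodularity and monotonicity.

\section{Proof of Lemma~\ref{lem:selection}}

\begin{proof}
For $k=\lceil\Gamma^2\rceil$ we have $|(W^k)_{ab}-1/N|\le\rho^k<1/N$. The graph
therefore has diameter at most $k$, and pipelined flooding delivers the $2M$
vectors in the allotted time. The number $T_0$ of rounds outside the blocks is
at most $\min\{T,4M+k\}$, so $T_0=O(\Gamma\sqrt{MT})$.

Define
\[
 D_{s,j}(w)=\frac1B\sum_{t\in\text{block }s}\big(f_{t,j}(w)-f_{t,j}(o)\big).
\]
On $\K$ this function is $L$-Lipschitz and bounded in absolute value by $LR$.
The points $w^m_{j,s}$ and $p_{j,s}$ are determined before block $s$, and each
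query is made in a uniformly random round of the block. Conditional on the
history before the block,
\[
 \E q^m_{j,s}=\frac1B\sum_{t\in\text{block }s}g_{\omega_m}(f_{t,j},w^m_{j,s}),
 \qquad\E\widehat q^{\,m}_{j,s}=D_{s,j}(w^m_{j,s}).
\]
The second identity integrates the gradient along the segment from $o$ to
$w^m_{j,s}$. Moreover, $\|q^m_{j,s}\|\le2L$ and
$\|\widehat q_{j,s}\|\le\sqrt MLR$. The selector's set lies between the balls
of radii $1/(2M)$ and $1$ around $\one/(2M)$. Write
$\mathcal E=M^{3/2}\kappa'LR\,\Gamma\sqrt H$.

The expected payoff of agent $a$ is $F(o)+BZ$, where
\[
 Z=\E\frac1N\sum_{s,j}\sum_mp^m_{a,s}D_{s,j}(w^m_{a,s}).
\]
Replacing $a$ by $j$ changes the inner sum by at most
$L\sum_m\|w^m_{a,s}-w^m_{j,s}\|+\sqrt MLR\,\|p_{a,s}-p_{j,s}\|$. The
disagreement bound of Proposition~\ref{prop:engine} therefore gives
\[
 Z\ge\E\frac1N\sum_{s,j}\ip{\widehat q_{j,s}}{p_{j,s}}-O(\mathcal E).
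\]
Apply the selector's regret bound with the origin and the unit vectors as
comparators. This yields
\[
 Z\ge\max\big\{0,\max_mZ_m\big\}-O(\mathcal E),\qquad
 Z_m=\E\frac1N\sum_{s,j}D_{s,j}(w^m_{j,s}).
\]

Fix $m$ and $y\in\Pd_m$. Let $e_{t,j}$ be the infimum in the definition of
$\val(\omega_m)$ for this $y$. Then
$f_{t,j}(w)\ge e_{t,j}-\ip{g_{\omega_m}(f_{t,j},w)}{y-w}$ for all $w\in\Pd_m$,
and the regret bound of copy $m$ gives
\[
 BZ_m\ge\frac1N\sum_{t\text{ in a block}}\sum_j\big(e_{t,j}-f_{t,j}(o)\big)
 -O(B\mathcal E).
\]
Taking $x=y$ in the infimum shows that $e_{t,j}-f_{t,j}(o)\le LR$. Including
the remaining rounds and taking the supremum over $y$, we obtain
$F(o)+BZ_m\ge\val(\omega_m)-LRT_0-O(B\mathcal E)$. Since
$B\sqrt H\le\sqrt{3MT}$, the payoff bound follows.

The $M$ copies take $MH\le T$ steps in total, and the selector makes no call
for $\K$. This gives the count of separation calls.
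\end{proof}

\section{Proof of Lemma~\ref{lem:floor}}

\begin{proof}
Let $y^\star$ maximize $F$ on $\K$ and put $y=(1-\theta)y^\star+\theta o\in\K$.
Then $y\ge\theta o$. Monotonicity and~\eqref{eq:ray} give
$F(y)\ge F((1-\theta)y^\star)\ge(1-\theta)\OPT$.

For $x\in\Pd$ and a monotone payoff $f$, we have
$0\le\nabla f(x)\le\nabla f(b)$. By~\eqref{eq:join} and~\eqref{eq:threshold},
\[
 f(y)\le f(x\vee y)\le f(x)+\ip{g_\omega(f,x)}{y-x}+\ip{\nabla f(b)}{|y-z|}.
\]
The point $b$ need not be feasible, since its gradient appears only in the
analysis. Whenever $b\le y$, we have $y\in\Pd$ and hence
\begin{equation}\label{eq:floorvalue}
 \val(\omega)\ge F(y)-\ip{\nabla F(b)}{|y-z|}.
\end{equation}

Let $I=\{i:y_i<o_i/2\}$. Each $i\in I$ has $|y_i-o_i|>r/2$, so
$|I|\le4\kappa^2$. Let $\mathbb P$ be the law of $(b,z)$. Define $\mathbb Q$ by
setting $b_i=\theta o_i$ on $I$, drawing the other $b_i$ as before, and taking
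$z=y+\theta\,b\odot\xi$. Under $\mathbb Q$ we always have $b\le y$, and
by~\eqref{eq:self},
\[
 \E_{\mathbb Q}\big[\ip{\nabla F(b)}{|y-z|}\,\big|\,b\big]
 =\theta\ip{\nabla F(b)}{b}\le\theta F(b)\le\theta F(y).
\]
Let $E$ be the event that $b\le y$ and
$\ip{\nabla F(b)}{|y-z|}\le2\theta F(y)$. Markov's inequality gives
$\mathbb Q(E)\ge1/2$. On $E$, \eqref{eq:floorvalue} gives
$\val(\omega)\ge(1-3\theta)\OPT$.

It remains to bound the divergence. Given $b$, coordinate $i$ is shifted by
$s_i=(y_i-o_i)/(\theta b_i)$ in units of its scale. For $i\in I$, we have
$|s_i|\le\theta^{-2}$. For $i\notin I$, we have
$\E b_i^{-2}\le5/o_i^2\le5/r^2$. The chain rule and~\eqref{eq:laplace} give
\[
 \KL(\mathbb Q\|\mathbb P)\le|I|\big(\log\theta^{-2}+\theta^{-2}\big)
 +\frac{5\|y-o\|^2}{2\theta^2r^2}\le\frac{11\kappa^2}{\theta^2}.
\]
Now apply~\eqref{eq:change}.
\end{proof}

\section{Proof of Lemma~\ref{lem:spike}}

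\begin{proof}
We may assume $F(o)<\frac34\OPT$. Let $y$ maximize $F$ on $\K$.

\textbf{A coordinatewise bound.}
For a vector $w$, let $w^{(i)}$ keep its first $i$ coordinates and set the
others to zero. For a monotone payoff $f$, define
\[
 \mu_i(f)=f(o\vee y^{(i)})-f(o\vee y^{(i-1)}).
\]
This is linear in $f$, and $0\le\mu_i(f)\le y_i\,\partial_if(o)$. Telescoping
gives $\sum_i\mu_i(F)=F(o\vee y)-F(o)\ge\OPT/4$.

Fix $x\in\K$ and put $w=x\wedge y$. Let $\tau_i=w_i/y_i$, with $\tau_i=1$ if
$y_i=0$. Writing $e_i$ for the $i$th unit vector, we have
\[
 f(w^{(i)})-f(w^{(i-1)})=\int_0^{w_i}\partial_if(w^{(i-1)}+se_i)\,ds
 \ge\tau_i\int_0^{y_i}\partial_if(w^{(i-1)}+se_i)\,ds\ge\tau_i\mu_i(f).
\]
The first inequality holds because the integrand is nonincreasing. For the
second, the integrand is nonnegative, and for $o_i\le s\le y_i$ the point
$w^{(i-1)}+se_i$ lies below the point with $i$th coordinate $s$ on the segment
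from $o\vee y^{(i-1)}$ to $o\vee y^{(i)}$. Summing gives
$f(x\wedge y)\ge\sum_i\tau_i\mu_i(f)$. By~\eqref{eq:meet} and monotonicity,
\begin{equation}\label{eq:spike}
 2\big(f(x)+\ip{g_\omega(f,x)}{y-x}\big)\ge f(y)+\sum_iG_i,
\end{equation}
where
\[
 G_i=\tau_i\mu_i(f)+\beta\,\partial_if(o)\one\{x_i<z_i\}(y_i-x_i).
\]
Every coordinate satisfies $G_i\ge-\beta z_i\partial_if(o)$. Let
$I=\{i:y_i>o_i/(16\lambda)\}$. One of the following two cases holds.

\textbf{Case 1: $\sum_{i\notin I}\mu_i(F)\ge\OPT/8$.}
With probability $1/2$, the probe has $\beta=\lambda$ and $z=o/16$. Let
$i\notin I$. If $x_i\ge z_i$, then $\tau_i\ge\lambda$. If $x_i<z_i$, use
$y_i\partial_if(o)\ge\mu_i(f)$. Either way,
$G_i\ge\lambda\mu_i(f)-\lambda z_i\partial_if(o)$. Summing~\eqref{eq:spike}
over the payoffs and using $\ip{\nabla F(o)}{o}\le\OPT$ gives
\[
 2\val(\omega)\ge\big(1+\tfrac\lambda8-\tfrac\lambda{16}\big)\OPT.
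\]

\textbf{Case 2: $\sum_{i\in I}\mu_i(F)\ge\OPT/8$.}
Condition on $\beta=1$, which has probability $1/2$. Call $i\in I$ \emph{hit}
if $y_i/2<z_i\le y_i$. For such $i$ we have $G_i\ge\mu_i(f)/2$. Indeed, if
$x_i\ge z_i$, then $\tau_i\ge1/2$. If $x_i<z_i$, then
$G_i\ge\tau_i\mu_i(f)+(1-\tau_i)\mu_i(f)$.

For $i\in I$, put $u_i=y_i/o_i>1/(16\lambda)\ge2$. Then
$u_i\le2(y_i-o_i)/r$, so $\sum_Iu_i^2\le4\kappa^2$. Coordinate $i$ is hit when
$z_i=2^{\lfloor\log_2u_i\rfloor}o_i$. This has probability at least
$e^{-\chi_i}$, where $\chi_i=\log(32u_i^2/\lambda)$. The function
$u\mapsto u^{-2}\log(32u^2/\lambda)$ is decreasing for $u\ge2$. Evaluating it
at $1/(16\lambda)$ gives $\chi_i\le768\lambda^2u_i^2\log(1/\lambda)$.
Therefore
\[
 \sum_I\chi_i\le3072\,\kappa^2\lambda^2\log(1/\lambda),\qquad
 \max_I\chi_i\le\log(128\kappa^2/\lambda).
\]
Order $I$ by decreasing $\mu_i(F)/\chi_i$. Let $J$ be the shortest prefix with
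$\sum_J\chi_i\ge2\lambda\sum_I\chi_i$. Then
\[
 \sum_J\mu_i(F)\ge2\lambda\sum_I\mu_i(F)\ge\frac\lambda4\OPT,\qquad
 \sum_J\chi_i\le6144\,\kappa^2\lambda^3\log\frac1\lambda
 +\log\frac{128\kappa^2}\lambda.
\]
All coordinates of $J$ are hit with probability at least $\exp(-\sum_J\chi_i)$.
Since $\E z_i=\lambda o_i/32$, Markov's inequality and~\eqref{eq:self} show
that $\sum_{i\notin J}z_i\partial_iF(o)\le\lambda\OPT/16$ with probability at
least $1/2$. These two events are independent. On their intersection,
\eqref{eq:spike} again gives
$2\val(\omega)\ge(1+\frac\lambda8-\frac\lambda{16})\OPT$. The product of the
three probabilities is at least the claimed bound.
\end{proof}

\section{Proof of Lemma~\ref{lem:cap}}

\begin{proof}
\textbf{The comparator.}
Let $y^\star$ maximize $F$ on $\K$ and put
$y=(1-\theta)y^\star+\theta o\in\K_\theta$. With
$y'=(1-\theta)y^\star+\theta(y^\star\vee o)$, we have
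$y=(1-\theta)y'+\theta(y'\wedge o)$. Two applications of~\eqref{eq:ray} give
$F(y)\ge(1-\theta)^2\OPT$.

We claim that, after possibly reflecting the cube by $x\mapsto\one-x$,
\begin{equation}\label{eq:room}
 \one-o\ge\gamma(\one-y).
\end{equation}
If $\gamma=1-\|o\|_\infty$, this holds without reflection. Suppose
$\gamma=\gamma_\kappa$. One of $(o-y)_+$ and $(y-o)_+$ has norm at most
$R/\sqrt2$, and after a reflection we may assume it is the first. Then
$1-y_i\le1-o_i+R/\sqrt2\le(1+\kappa/\sqrt2)(1-o_i)$, which
is~\eqref{eq:room}. Reflection preserves the class of payoffs and exchanges the
two types of cap probe. At the cost of a factor $1/2$ in probability, we may
therefore assume~\eqref{eq:room} and condition on the first type.

\textbf{A gradient envelope.}
The set $\K_\theta$ lies in the box $[l,u]$, where
\[
 l_i=o_i-(1-\theta)\min\{o_i,R\},\qquad u_i=o_i+(1-\theta)\min\{1-o_i,R\}.
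\]
On this box, every payoff satisfies
$|\nabla f|\le A(f):=(\nabla f(l))_++(-\nabla f(u))_+$. Let $e$ be the
indicator vector of $\{i:\partial_if(l)>0\}$. Since $l\ge\theta r\one$,
concavity along $e$ gives
\[
 0\le f(l-\theta re)\le f(l)-\theta r\|(\nabla f(l))_+\|_1.
\]
The point $l'=o+(o-l)/\kappa$ lies in the cube, and
$o=(l+\kappa l')/(1+\kappa)$. Thus~\eqref{eq:ray} gives
$f(l)\le(1+\kappa)f(o)$. The same argument applies at $u$ by reflection. Hence
\begin{equation}\label{eq:envelope}
 \|A(f)\|_1\le\frac{4\kappa}{\theta r}f(o).
\end{equation}

\textbf{The certified value.}
Let $\bar w=(o\vee y)+\theta^2r\one$ and $\gamma'=(1-\theta)\gamma$. The vector
$\one-(o\vee y)$ is at least $\theta r\one$, and it is at least
$\gamma(\one-y)$ by~\eqref{eq:room}. Consequently,
$\one-\bar w\ge\gamma'(\one-y)$.

Fix $x\in\Pd$ and put $w=(x\vee y)\wedge\bar w$. Then $y\le w\le\bar w$, so
$y+(w-y)/(1-\gamma')$ lies in the cube. By~\eqref{eq:ray},
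$f(w)\ge\gamma'f(y)$. The cap in the definition of $\Pd$ gives
\[
 0\le(x\vee y)-w=(x-\bar w)_+\le|y-z|.
\]
Both $w$ and $x\vee y$ lie in $[l,u]$, so
$f(x\vee y)\ge\gamma'f(y)-\ip{A(f)}{|y-z|}$. Combining this
with~\eqref{eq:join} and~\eqref{eq:threshold} gives
\[
 f(x)+\ip{g_\omega(f,x)}{y-x}\ge\gamma'f(y)-2\ip{A(f)}{|y-z|}.
\]
Let $\bar A=\frac1N\sum_{t,j}A(f_{t,j})$. Let $E$ be the event that $y\in\Pd$
and $2\ip{\bar A}{|y-z|}\le\theta\OPT$. On $E$,
\[
 \val(\omega)\ge\big((1-\theta)^3\gamma-\theta\big)\OPT\ge(\gamma-4\theta)\OPT.
\]

\textbf{The probability of $E$.}
Let $\mathbb P$ be the law of $z$, and let $\mathbb Q$ be the law of
$y+\sigma\xi$. By~\eqref{eq:envelope},
\[
 \E_{\mathbb Q}\,2\ip{\bar A}{|y-z|}\le\frac{8\kappa\sigma}{\theta r}F(o)
 \le\frac\theta4\OPT.
\]
So the second condition in $E$ fails with $\mathbb Q$-probability at most
$1/4$. The first fails only if some $i$ has both $y_i>o_i+\theta^2r$ and
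$y_i>z_i+\theta^2r$. At most $\kappa^2/\theta^4$ coordinates satisfy the former
inequality. Each satisfies the latter with $\mathbb Q$-probability at most
$\sigma/(\theta^2r)=\theta^4/(32\kappa^2)$. Thus $\mathbb Q(E)\ge1/2$. Finally,
\eqref{eq:laplace} gives
$2\KL(\mathbb Q\|\mathbb P)\le R^2/\sigma^2=2^{10}\kappa^6/\theta^{12}$, and
\eqref{eq:change} completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:blind}}

\begin{proof}
Fix the algorithm's random bits and run it on $f_\circ$. Its queries and the
actions of agent $a$ form at most $Q+T$ points of $\K$ that do not depend on
$S$. With probability at least $1-\Delta/8$ over $S$, all of them are blind. In
that event, induction over the queries shows that the run on $f_S$ is
identical, so every round contributes at least $\Delta$ to the regret.
Otherwise every round contributes at least $-(1-\alpha)\max_\K f_S\ge-3$. The
regret averaged over $S$ and the random bits is at least
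$T(\Delta-4\Delta/8)=\Delta T/2$, and some $S$ attains at least this average.
\end{proof}

\section{Proof of Lemma~\ref{lem:hardmono}}

\begin{proof}
\textbf{The action set.}
Put
\[
 n=\lceil68/\eta\rceil,\quad\tau=\frac1{2\varepsilon}>1,\quad
 k=\lfloor(\kappa\tau/n)^2\rfloor,\quad d=kn,\quad r=\frac1{n+1},\quad
 h=\frac{nr}\tau,\quad R=\kappa r.
\]
We have $n\le69/\eta$, so the hypothesis $\kappa^2\eta^3\ge10^6$ implies
$\kappa^2\ge2n^3$. Hence
\begin{equation}\label{eq:k}
 k\ge\frac{\kappa^2\tau^2}{2n^2}\ge\tau^2n.
\end{equation}
Divide the coordinates into $k$ groups of size $n$. Let $S$ range over the sets
that contain exactly one coordinate of each group. Define
\[
 o=r\one,\qquad y_S=o+h(\one_S-\one/n),\qquad
 \K=\operatorname{conv}\big(\{y_S\}_S\cup(o+r\Ball)\big).
\]
The coordinates of $y_S$ lie in $[r-r/\tau,\,r+h]\subseteq[0,1]$, and
$\|y_S-o\|\le h\sqrt k\le R$. Thus Assumption~\ref{ass:geometry} holds.

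\textbf{A function of two variables.}
Let $\delta=3/n$, and let $\Pi$ be the projection of $\mathbb R$ onto
$[-\delta,1]$. For $(u,v)\in\mathbb R^2$, put $X=\Pi(u)-\delta$ and
$Y=\Pi(-v)-\delta$. Both lie in $[-2\delta,1-\delta]$. Define
\[
 \varphi_0(u,v)=X-Y+XY-X_-Y_-+2(u+\delta)_-+(1+2\delta)(v+1)_-.
\]
This function is Lipschitz, equals $u+v$ on $[-\delta,\delta]^2$, and has
\[
 \partial_u\varphi_0=\begin{cases}
 2,&u<-\delta,\\1+Y_+,&|u|<\delta,\\1+Y,&\delta<u<1,\\0,&u>1,\end{cases}
 \qquad
 \partial_v\varphi_0=\begin{cases}
 1+2\delta,&v<-1,\\1-X,&-1<v<-\delta,\\1-X_+,&|v|<\delta,\\0,&v>\delta.
 \end{cases}
\]
Each column is nonnegative and nonincreasing from top to bottom. Also, $X$ is
nondecreasing in $u$ and $Y$ is nonincreasing in $v$. Both derivatives are
therefore nonincreasing in both arguments. The maximum of $\varphi_0$ is
$\varphi_0(1,\delta)\le2$.

Let $\varphi$ be the smoothing of $\varphi_0$ at scale $1/n$. It is monotone
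and DR-submodular, with
\[
 \partial_u\varphi\le2,\qquad\partial_v\varphi\le1+6/n,\qquad\varphi\le2,
 \qquad|\varphi-\varphi_0|\le4/n.
\]
On $[-2/n,2/n]^2$, it has the value and gradient of $u+v$.

\textbf{The payoffs.}
Let $A_0=\tau(1+8/n)$, and define
\begin{gather*}
 u_S(x)=\frac1{kh}\sum_{i\in S}(x_i-r),\qquad
 v_S(x)=\frac1{kh}\sum_{i\notin S}(x_i-r),\\
 f_S(x)=A_0+\varphi\big(u_S(x),v_S(x)\big),\qquad
 f_\circ(x)=A_0+\frac{\ip{\one}{x-o}}{kh}.
\end{gather*}
These functions are monotone and DR-submodular. At the origin, $u_S=-\tau/n$
and $-\tau\le v_S\le0$. Since $\varphi(0,0)=0$, the derivative bounds give
$f_S(\mathbf0)\ge A_0-2\tau/n-(1+6/n)\tau=0$. Also,
$f_\circ(\mathbf0)=A_0-\tau\ge0$. By monotonicity, all are nonnegative on the
cube. Their gradients have norm at most $L=2\sqrt{kn}/(kh)$, and
by~\eqref{eq:k},
\[
 LR=\frac{2\kappa\tau}{\sqrt{kn}}\le2\sqrt{2n}\le\frac{24}{\sqrt\eta}.
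\]

\textbf{Blind points.}
Fix $x\in\K$. We can write $x=o+sh(\pi-\one/n)+\zeta$, where $s\in[0,1]$,
$\|\zeta\|\le r$, and $\pi$ is a probability vector on each group.
By~\eqref{eq:k},
\[
 \frac{\|\zeta\|_1}{kh}\le\frac{r\sqrt{kn}}{kh}=\frac\tau{\sqrt{kn}}\le\frac1n.
\]
In particular, $f_\circ(x)\le A_0+1/n$. Let $Z=\frac1k\sum_{i\in S}\pi_i$. Both
$u_S(x)$ and $-v_S(x)$ are within $1/n$ of $s(Z-1/n)$. If $Z\le2/n$, they lie
in $[-2/n,2/n]$, and so $x$ is blind.

For uniform $S$, the variable $kZ$ is a sum of $k$ independent variables in
$[0,1]$, each of mean $1/n$. The Chernoff bound gives
$\Pr(Z>2/n)\le e^{-k/(3n)}$, and
\[
 \frac k{3n}\ge\frac{\kappa^2}{24\varepsilon^2n^3}\ge\frac\Lambda{24\cdot69^3}
 \ge10^{-7}\Lambda.
\]

\textbf{The gap.}
At $y_S$ we have $u_S=-v_S=1-1/n$, so $X=Y=1-4/n$. Therefore
$f_S(y_S)\ge A_0+(1-4/n)^2-4/n\ge A_0+1-12/n$. Using
$\varepsilon A_0=1/2+4/n$, we obtain
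\[
 \alpha\max_\K f_S-\max_\K f_\circ\ge\alpha-\varepsilon A_0-\frac{13}n
 =\frac\eta2-\frac{17}n\ge\frac\eta4.
\]
Finally, $(1-\alpha)\max_\K f_S\le\varepsilon(A_0+2)\le3$.
\end{proof}

\section{Proof of Lemma~\ref{lem:hardnonmono}}

\begin{proof}
\textbf{The action set.}
Let $\nu_0=1-\alpha^\star=\min\{\nu,1-\gamma_\kappa\}$ and
$r=\min\{\nu_0,1-\nu_0\}$. The hypotheses give $\gamma_\kappa\le1/2$ and
$\nu\ge\gamma_\kappa$, so $\gamma_\kappa\le r\le1/2$. With $R=\kappa r$, it
follows that $\sqrt2(1-r)\le R\le\kappa/2$. Let $d=2n$. Let $o$ have its first
$n$ coordinates equal to $r$ and its last $n$ equal to $\nu_0$, and set
\[
 \K=[0,1]^d\cap(o+R\Ball).
\]
Then Assumption~\ref{ass:geometry} holds and $\|o\|_\infty=\nu_0\le\nu$.

\textbf{The payoffs.}
Put $\delta=\varepsilon/16$, $X=u-\delta$, $Y=-v-\delta$, and
$\varphi_0(u,v)=XY-X_-Y_-$. Its partial derivatives are
\[
 \partial_u\varphi_0=\begin{cases}Y_+,&u<\delta,\\Y,&u>\delta,\end{cases}
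 \qquad
 \partial_v\varphi_0=\begin{cases}-X,&v<-\delta,\\-X_+,&v>-\delta.\end{cases}
\]
Both are nonincreasing in both arguments, and $\varphi_0$ vanishes on
$[-\delta,\delta]^2$. Let $\varphi$ be its smoothing at scale $\delta/2$. On
$[-1,1]^2$, the partial derivatives of $\varphi$ are at most $2$ in absolute
value, and $|\varphi-\varphi_0|\le2\delta$. For a pair $S=(i,j)$ with
$i\le n<j$, define
\[
 f_\circ=(1-r)(1-\nu_0)+3\delta,\qquad
 f_S(x)=f_\circ+\varphi(x_i-r,\ x_j-\nu_0).
\]
On the cube, $X\in[-r-\delta,1-r]$ and $Y\in[-(1-\nu_0)-\delta,\nu_0]$. The
value $\varphi_0$ is negative only when $X$ and $Y$ have opposite signs, and it
then equals $XY$. Since $r+\nu_0\le1$, we have $r\nu_0\le(1-r)(1-\nu_0)$. Thus
\[
 -(1-r)(1-\nu_0)-\delta\le\varphi_0\le1.
\]
So each $f_S$ is a payoff with $0\le f_S\le3$ and $\|\nabla f_S\|\le L:=3$. In
particular, $LR\le3\kappa/2$.

\textbf{Blind points.}
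A point $x\in\K$ differs from $o$ by more than $\delta/2$ in at most
$4R^2/\delta^2\le\kappa^2/\delta^2$ coordinates. It is blind unless $i$ or $j$
is one of them. For uniform $S$, this exception has probability at most
$\kappa^2/(\delta^2n)=512\kappa^2/(\varepsilon^2d)$.

\textbf{The gap.}
Let $y$ equal $o$, except that $y_i=1$ and $y_j=0$. Then
$\|y-o\|^2=(1-r)^2+\nu_0^2\le2(1-r)^2\le R^2$, so $y\in\K$. Since
$\delta<\nu_0\le1-r$,
\[
 f_S(y)\ge f_\circ+(1-r-\delta)(\nu_0-\delta)-2\delta\ge1-r-\delta.
\]
Recall that $f_\circ=(1-r)\alpha^\star+3\delta$. We conclude that
\[
 (\alpha^\star+\varepsilon)\max_\K f_S-f_\circ\ge(1-r)\varepsilon-4\delta
 \ge\varepsilon/4.\qedhere
\]
\end{proof}

\end{document}
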